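# The Price of a Distribution under Small Transaction Costs

Claude

*Autonomous unpublished manuscript*

Keywords: Transaction costs, distributional price, law-invariant preferences, time change, asymptotic analysis

Mathematics Subject Classification (2020): 91G10, 93E20, 60H30

## Abstract

An agent trades finitely many futures or stocks over a finite horizon, in a market with constant coefficients and a nonzero risk premium. She pays a proportional transaction cost $\lambda$ and must remain solvent. We ask how much capital she needs for her terminal wealth to stochastically dominate a given distribution on $[0,\infty)$. If its upper tail is at most lognormal, the answer is Dybvig's frictionless price plus $K\lambda^{2/3}+o(\lambda^{2/3})$. Otherwise no amount suffices. No regularity of the distribution is assumed. The finite coefficient $K$ is an explicit integral for one risky asset and involves an ergodic control problem for several. The proof uses a time change under which the losses due to displacement and transaction appear path by path, without a utility function. We deduce the leading-order loss for every monotone law-invariant preference whose frictionless problem is well posed and satisfies a tail condition. Under growth conditions, this covers nonconcave and discontinuous utility, goal reaching, and rank-dependent power utility.

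## 1 Introduction

Suppose a futures price is given by
$$F(t)=F(0)+\alpha t+\sigma W(t),\qquad \alpha>0,\ \sigma>0, \tag{1.1}$$
and each trade costs $\lambda$ times its size. Janeček and Shreve [10] explain why an agent with power utility then loses an amount of order $\lambda^{2/3}$. If she tolerates departures of size $w$ from her ideal position, displacement costs order $w^2$ and transactions cost order $\lambda/w$. Their displacement loss is computed from the curvature of the utility function. We show that the same balance governs the set of wealth distributions the agent can attain, before any preferences are specified.

Fix a horizon $T$ and a law $\mu$ on $[0,\infty)$. Let $\Pi_\lambda(\mu)$ be the infimum of the initial capitals from which a solvent strategy produces a terminal wealth that stochastically dominates $\mu$. The frictionless quantity $\Pi_0(\mu)$ is the distributional price of Dybvig [7]. It is the price of the claim with law $\mu$ that is nondecreasing in $F(T)$. Write the value of this claim as $u(t,b(t))$, where $b=(F-F(0))/\sigma$, and let $\mathbb Q$ be the risk-neutral measure. For every $\mu$ with an at most lognormal upper tail, we prove
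$$\Pi_\lambda(\mu)=\Pi_0(\mu)+\Big(\frac{9\alpha\lambda^2}{32\sigma^3}\Big)^{1/3}\,\mathbb E^{\mathbb Q}\int_0^T\frac{|u_{yy}|^{4/3}}{u_y^{1/3}}(t,b(t))\,dt+o(\lambda^{2/3}). \tag{1.2}$$
The expectation is finite even if $\mu$ has atoms, gaps or a singular part. For all other laws, $\Pi_\lambda(\mu)=\infty$. Theorem 4.3 gives the result for any finite number of correlated futures or stocks with constant coefficients and a nonzero risk premium.

This contrasts with almost sure hedging. Soner, Shreve and Cvitanić [20] showed that the cheapest superhedge of a call is to buy the stock, however small $\lambda$ is. When the risk premium is positive, the *distribution* of the call's payoff costs only the Black–Scholes price plus $O(\lambda^{2/3})$.

The order $\lambda^{2/3}$ goes back to the appendix of Shreve and Soner [19]. The coefficient was found formally by Whalley and Wilmott [22] and rigorously in [9], and Rogers [18] gave a probabilistic explanation of the exponent. Bichuch and Shreve [1] treated two futures. Soner and Touzi [21] and Possamaï, Soner and Touzi [15] treated smooth strictly concave utilities by homogenization. Kallsen and Muhle-Karbe [13] formally derived a general formula, with which (1.2) agrees when $\mu$ is optimal for a smooth utility; see Kallsen and Li [12] for a rigorous dual approach. Bouchard, Moreau and Soner [3] expanded the price of an expected loss constraint, under assumptions that they verified for exponential and power losses.

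Efficient claims under frictions were characterized by Jouini and Kallal [11] and by Campi, Jouini and Porte [6]. Qian and Yang [16] studied nonconcave utility with a fixed transaction cost and showed that the utility cannot be replaced by its concave envelope. We know of no earlier expansion of $\Pi_\lambda$, or of the value function for discontinuous or rank-dependent utility.

Our lower bound adapts the corrector method of [15, 21]; see also [5]. The main work is the upper bound, where every quantile must be met and the hedge may be singular at maturity. The usual hedging error has order $\lambda^{1/3}$, far more than the extra capital available. We absorb it into a new Brownian motion by running the hedge on a clock determined by the agent's own position. Hedging on the quadratic variation clock of the price is an idea of Bick [2].

We consider terminal wealth only, and we do not obtain a rate for the error term.

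## 2 The model

Let $W$ be a $d$-dimensional Brownian motion under $\mathbb P$, relative to a filtration satisfying the usual conditions. The market price of risk is $\kappa n$, where $\kappa>0$ and $n$ is a unit vector. Define
$$B(t)\triangleq W(t)+\kappa nt,\quad b(t)\triangleq n\cdot B(t),\quad z(t,y)\triangleq e^{-\kappa y+\kappa^2t/2},\quad Z(t)\triangleq z(t,b(t)).$$
Under $d\mathbb Q=Z(T)\,d\mathbb P$, the process $B$ is a Brownian motion on $[0,T]$. All amounts of money are discounted.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, a linear map $G:\mathbb R^d\to\mathbb R^{d\times d}$, and a matrix $G_0$. We write $|\cdot|$ for the Euclidean norm. A *strategy* is an adapted, right-continuous, $\mathbb R^d$-valued process $\Lambda$ of finite variation with $\Lambda(0-)=0$. The agent's exposure $H$ and wealth $X$ satisfy
$$dH=G(H)\,dB+G_0H\,dt+d\Lambda,\qquad H(0-)=0, \tag{2.1}$$
$$dX=H\cdot dB-\lambda\|d\Lambda\|,\qquad X(0-)=x. \tag{2.2}$$
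The strategy is *admissible* if the liquidation value $\bar X\triangleq X-\lambda\|H\|$ is nonnegative on $[0,T]$. In that case $X$ is a nonnegative $\mathbb Q$-supermartingale. When strategies and initial capitals are added, the liquidation value is at least the sum of the separate liquidation values.

**Remark 2.1** For $d$ futures as in (1.1), with an invertible matrix $\sigma$ and a vector $\alpha\ne0$, take $\kappa n=\sigma^{-1}\alpha$. If $Y$ is the vector of positions and $r$ is the interest rate, then $H=e^{-rt}\sigma^\top Y$, $G=0$ and $G_0=-rI$. A cost of $\lambda c_i>0$ per contract of type $i$ corresponds to $\|\sigma^\top y\|=\sum_ic_i|y_i|$.

For Black–Scholes stocks with volatility vectors $\sigma_i$ and discounted dollar holdings $Y_i$, take $H=\sum_iY_i\sigma_i$, $G(H)=\sum_iY_i\sigma_i\sigma_i^\top$, $G_0=0$, and the same norm.

A *law* is a probability measure on $[0,\infty)$. A random variable $\zeta$ *dominates* $\mu$ if $\mathbb P\{\zeta>c\}\ge\mu(c,\infty)$ for all $c$. By randomizing and discarding the excess, the holder of $\zeta$ can then obtain exactly the law $\mu$. For $\lambda>0$, define
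$$\Pi_\lambda(\mu)\triangleq\inf\{x:\ \bar X(T)\text{ dominates }\mu\text{ for some admissible strategy}\}.$$

## 3 Properties of the price

### 3.1 Zero transaction cost

Let $g_\mu$ be the nondecreasing, left-continuous function for which $g_\mu(b(T))$ has law $\mu$ under $\mathbb P$. Weak convergence of laws implies almost everywhere convergence of these functions. For $\zeta$ to dominate $\mu$, it suffices that
$$\mathbb P\{\zeta\ge g_\mu(y)\}\ge\mathbb P\{b(T)\ge y\}\qquad\forall y\in\mathbb R. \tag{3.1}$$
Dybvig's price is $\Pi_0(\mu)\triangleq\mathbb E^{\mathbb Q}g_\mu(b(T))$. Because $Z(T)$ is decreasing in $b(T)$, the Hardy–Littlewood rearrangement inequality gives $\mathbb E[Z(T)\zeta]\ge\Pi_0(\mu)$ whenever $\zeta$ dominates $\mu$. Hence $\Pi_0\le\Pi_\lambda$.

Let $\varphi_t$ be the centered normal density with variance $t$. To a nondecreasing $g\in L^1(\varphi_T)$ we associate
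$$u(t,y)\triangleq\int g(v)\varphi_{T-t}(y-v)\,dv,\qquad a\triangleq u_{yy}/u_y. \tag{3.2}$$
Then $u_t+\frac12u_{yy}=0$, and $u_y>0$ unless $g$ is constant. For $(t,y)$ in a compact subset of $(0,T)\times\mathbb R$, each derivative of the kernel is bounded by a multiple of $\varphi_T(v)$. Convergence of $g$ in $L^1(\varphi_T)$ therefore implies locally uniform convergence of $u$ and all its derivatives on $(0,T)\times\mathbb R$.

### 3.2 Heavy tails

We say that $\mu$ has an *at most lognormal tail* if $g_\mu(y)\le Ce^{Cy}$ for some $C$ and all $y\ge0$.

**Proposition 3.1** *If $\Pi_\lambda(\mu)<\infty$ for some $\lambda>0$, then $\mu$ has an at most lognormal tail.*

PROOF: Admissibility implies $|H|\le CX$, where constants now depend on $\lambda$. Itô's formula, localization and Gronwall's inequality give $\mathbb EX^m(T)\le x^me^{Cm^2}$ for $m\ge2$. If $\bar X(T)$ dominates $\mu$, then
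$$g_\mu(y)^m\,\mathbb P\{b(T)\ge y\}\le x^me^{Cm^2}.$$
Take $m=y\ge2$ and use $\mathbb P\{b(T)\ge y\}\ge e^{-Cy^2}$. $\diamond$

### 3.3 The local problem

For a $d\times d$ matrix $S$, a point $\zeta\in\mathbb R^d$ and $\ell>0$, set
$$J_\ell(S,\zeta)\triangleq\inf\mathbb E\Big[\frac\kappa2\int_0^\ell|D(s)|^2ds+\int_{[0,\ell]}\|d\Lambda\|\Big],\qquad D\triangleq\zeta+SW+\Lambda.$$
The infimum is over strategies adapted to $W$ for which $D(\ell)=0$. Define
$$\gamma(S)\triangleq\inf_{\ell>0}\frac{J_\ell(S,0)}{\ell}.$$
The one-dimensional case of the following result is classical [14].

**Proposition 3.2** *The function $\gamma$ is finite, convex and continuous. It satisfies $\gamma(\theta S)=\theta^{4/3}\gamma(S)$ for $\theta>0$, and $\gamma(S)>0$ for $S\ne0$. If $d=1$ and $\|h\|=|h|/\sigma$, then*
$$\gamma(S)=\Big(\frac{9\kappa}{32\sigma^2}\Big)^{1/3}|S|^{4/3}. \tag{3.3}$$

PROOF: Trading only at time $\ell$ gives $J_\ell(S,0)\le C(|S|^2\ell^2+|S|\ell^{1/2})$. Concatenation shows that $J_\ell(S,0)$ is subadditive in $\ell$, so $\gamma(S)=\lim_{\ell\to\infty}J_\ell(S,0)/\ell$. Each $J_\ell(\cdot,0)$ is convex. Hence $\gamma$ is finite and convex, and so continuous. The substitution
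$$D(s)\mapsto\theta^{2/3}D(\theta^{2/3}s) \tag{3.4}$$
multiplies $S$ by $\theta$, the length by $\theta^{-2/3}$, and the cost by $\theta^{2/3}$. This gives the homogeneity.

For $d=1$ and $S\ne0$, let $\zeta_*^3=3S^2/(2\kappa\sigma)$. Define $w$ by $w(0)=w'(0)=0$ and $S^2w''(\zeta)=\kappa(\zeta_*^2-\zeta^2)^+$. Then $|w'|\le1/\sigma$, with equality at $\pm\zeta_*$. Itô's formula for $w(D)$ shows that every strategy started at zero costs at least $\kappa\zeta_*^2\ell/2$. Reflection at $\pm\zeta_*$ attains this up to a bounded term from the last trade. This proves (3.3).

For general $d$, apply the same lower bound to $e\cdot D$, where $S^\top e\neq0$, to obtain $\gamma(S)>0$. $\diamond$

### 3.4 Initial estimates

Set $S(a)\triangleq G(n)-a\,nn^\top$ and $\langle a\rangle\triangleq\sqrt{1+a^2}$. For a continuous $k\ge0$, define, in the notation (3.2),
$$K_k(g)\triangleq\mathbb E^{\mathbb Q}\int_0^T\big(u_y\,k(a)\big)(t,b(t))\,dt.$$
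The integrand is taken to be zero if $g$ is constant. The coefficient in our expansion is
$$K(\mu)\triangleq K_{\gamma\circ S}(g_\mu). \tag{3.5}$$
Note that $\gamma(S(a))\le C\langle a\rangle^{4/3}$.

If the $p$th moment of $\mu$ is at most $C_0$ for some $p>1$, then $g_\mu(y)^p\,\mathbb P\{b(T)\ge y\}\le C_0$. Thus $g=g_\mu$ satisfies
$$|g(y)|\le Ce^{y^2/(2T')}\quad\text{for some }T'>T, \tag{3.6}$$
with constants depending on $\mu$ only through $p$ and $C_0$.

**Proposition 3.3** *Let $k$ be continuous with $0\le k(a)\le C\langle a\rangle^{4/3}$. If nondecreasing functions $g_j$ satisfy (3.6) uniformly and converge almost everywhere to a nondecreasing $g$, then $K_k(g_j)\to K_k(g)<\infty$.*

PROOF: Write $\tau=T-t$ and fix $\theta\in(1,T'/T)$. The number $a(t,y)$ is the mean of $(v-y)/\tau$ under the probability measure $\varphi_\tau(y-v)\,dg(v)/u_y(t,y)$. By Jensen's inequality,
$$u_y\langle a\rangle^{4/3}\le C\tau^{-2/3}m(t,y),\qquad m(t,y)\triangleq\int\varphi_{\theta\tau}(y-v)\,dg(v).$$
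Moreover, $\mathbb E^{\mathbb Q}m(t,b(t))=\int\varphi_{t+\theta\tau}\,dg$, and $T\le t+\theta\tau\le\theta T$. Integration by parts and (3.6) bound this expectation uniformly in $t$. Since $\tau^{-2/3}$ is integrable, $K_k(g)<\infty$.

The same bounds hold uniformly for the $g_j$. Integration by parts also shows that the corresponding $u_y$, $u_{yy}$, $m$ and $\mathbb E^{\mathbb Q}m$ converge pointwise. The generalized dominated convergence theorem completes the proof. $\diamond$

## 4 Main results

### 4.1 Decomposing the loss

We begin with the identity behind the results. Let $u$ be given by (3.2). Describe the agent's position by a clock $A$, a state $\xi$, and a normalized exposure $h$, defined through
$$X=u(A,\xi),\qquad H=u_y(A,\xi)\,h,\qquad dA=|h|^2dt,\quad A(0)=0.$$
The frictionless hedge has $h=n$. Suppose that $\Lambda$ is continuous. As long as these coordinates exist, Itô's formula and the heat equation give $d\xi=h\cdot dB-\lambda\|d\Lambda\|/u_y$.

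By the Dambis–Dubins–Schwarz theorem [17], $\int_0^t h\cdot dW=\widehat W(A(t))$ for a $\mathbb P$-Brownian motion $\widehat W$. Since $2n\cdot h=1+|h|^2-|h-n|^2$, we obtain
$$\xi(t)=\xi(0)+\widehat W(A(t))+\frac\kappa2\big(A(t)+t\big)-\underbrace{\frac\kappa2\int_0^t|h-n|^2ds}_{\text{displacement}}-\underbrace{\lambda\int_0^t\frac{\|d\Lambda\|}{u_y(A,\xi)}}_{\text{transaction}}. \tag{4.1}$$
If $A(T)=T$, the terminal wealth is $g(\xi(T))$, and $\widehat W(T)+\kappa T$ has exactly the law of $b(T)$. Only the two losses remain to be financed.

### 4.2 The price of a distribution

The proofs of the next two theorems are in Section 5. In both, $\lambda_j\downarrow0$ and the laws $\mu_j$ converge weakly to a law $\mu$.

**Theorem 4.1 (Lower bound)** *If $\Pi_0(\mu_j)\to\Pi_0(\mu)<\infty$, then*
$$\liminf_{j\to\infty}\lambda_j^{-2/3}\big(\Pi_{\lambda_j}(\mu_j)-\Pi_0(\mu_j)\big)\ge K(\mu).$$

**Theorem 4.2 (Upper bound)** *Suppose that the $\mu_j$ have bounded $p$th moments for some $p>1$ and that, for large $j$,*
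$$g_{\mu_j}(y)\le\exp\big(y\log^2\lambda_j\big)\qquad\forall y\ge1. \tag{4.2}$$
*Then*
$$\limsup_{j\to\infty}\lambda_j^{-2/3}\big(\Pi_{\lambda_j}(\mu_j)-\Pi_0(\mu_j)\big)\le K(\mu)<\infty.$$

Taking $\mu_j=\mu$ and using Proposition 3.1, we obtain the main theorem.

**Theorem 4.3 (Price of a distribution)** *In the model of Section 2, if $\mu$ has an at most lognormal tail, then $K(\mu)<\infty$ and*
$$\Pi_\lambda(\mu)=\Pi_0(\mu)+K(\mu)\lambda^{2/3}+o(\lambda^{2/3}).$$
*Otherwise $\Pi_\lambda(\mu)=\infty$ for every $\lambda>0$.*

**Remark 4.4** For futures, $S(a)=-a\,nn^\top$. Thus $K(\mu)=0$ forces the nonnegative function $u$ to be affine in $y$, and hence constant. The coefficient is therefore positive unless $\mu$ is a point mass. For one futures contract, (3.3) and $\kappa=\alpha/\sigma$ give (1.2). For one stock with excess return $\alpha>0$, replace $u_{yy}$ in (1.2) by $u_{yy}-\sigma u_y$.

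### 4.3 Optimizing over distributions

Let $\mathcal U$ be an extended real-valued function on the laws with $\Pi_0(\mu)<\infty$, nondecreasing with respect to domination. Let $v_\lambda(x)$ be the supremum of $\mathcal U$ over the laws of $\bar X(T)$ attainable from capital $x$. Set
$$v_0(x)\triangleq\sup\{\mathcal U(\mu):\Pi_0(\mu)\le x\}.$$
Fix $x>0$. The following assumption concerns only the frictionless problem.

**Assumption 4.5**

(i) *The function $v_0$ is finite and left-continuous at $x$. There is a law $\mu^*$ with $\Pi_0(\mu^*)=x$ such that $\Pi_0(\mu_j)\le x$ and $\mathcal U(\mu_j)\to v_0(x)$ imply $\mu_j\to\mu^*$ weakly.*

(ii) *There are $p>1$, $C_0$ and $\delta_0>0$ with the following property. For all $x'\in[x-\delta_0,x]$ and $\delta\in(0,\delta_0)$, some law $\nu$ with $p$th moment at most $C_0$ satisfies*
$$\mathcal U(\nu)\ge v_0(x'),\qquad\Pi_0(\nu)\le x'+\delta,\qquad g_\nu(y)\le\exp(y\log^2\delta)\quad\forall y\ge1.$$

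Condition (ii) holds, for example, if optimal laws exist for capitals near $x$ and satisfy a common bound $g(y)\le Ce^{Cy}$ for $y\ge0$.

**Theorem 4.6 (Value function)** *Under Assumption 4.5, $K^*\triangleq K(\mu^*)$ is finite. For every $\eta>0$ and all sufficiently small $\lambda$,*
$$v_0\big(x-(K^*+\eta)\lambda^{2/3}\big)\le v_\lambda(x)\le v_0\big(x-(K^*-\eta)\lambda^{2/3}\big). \tag{4.3}$$
*In particular, if $v_0$ is differentiable at $x$, then*
$$v_\lambda(x)=v_0(x)-v_0'(x)K(\mu^*)\lambda^{2/3}+o(\lambda^{2/3}). \tag{4.4}$$

To leading order, the loss in units of capital depends on preferences only through the law the agent would choose without costs.

**Corollary 4.7 (Expected utility)** *Let $U:[0,\infty)\to[-\infty,\infty)$ be nondecreasing, upper semicontinuous and finite on $(0,\infty)$. Assume $U(s)\le C(1+s^q)$ for some $q\in(0,1)$. Then (4.4) holds for $\mathcal U(\mu)=\int U\,d\mu$ at every $x>0$ with $U(x)<\sup U$.*

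**Corollary 4.8 (Rank-dependent utility)** *Let $0<q<\beta\le1$, and let $\varpi$ be an increasing homeomorphism of $[0,1]$ with $\varpi(s)\le Cs^\beta$. Then (4.4) holds at every $x>0$ for*
$$\mathcal U(\mu)=\int_0^\infty\varpi\big(\mu(s^{1/q},\infty)\big)\,ds.$$

**Remark 4.9** Consider one futures contract and power utility with relative risk aversion $\varrho$. With $\bar\theta=\alpha/(\sigma^2\varrho)$, we have $u_y=\sigma\bar\theta u$, and so
$$K^*=xT\sigma^2\bar\theta^{8/3}(9\varrho/32)^{1/3}.$$
Per unit of wealth and time, this is the constant found in [10].

Now suppose the agent maximizes the probability of reaching wealth $1$ from $x\in(0,1)$, a problem whose frictionless solution is in [4]. Here $g$ is the indicator of a half-line and $u_y$ is a normal density, so (3.5) is an expectation for a Brownian bridge. Let $N$ be standard normal with distribution function $\Phi$, and put $c=\Phi^{-1}(x)$. Corollary 4.7 gives
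$$v_\lambda(x)=\Phi(c+\kappa\sqrt T)-\Phi'(c+\kappa\sqrt T)\Big(\frac{9\kappa\lambda^2}{32\sigma^2\sqrt T}\Big)^{1/3}\int_0^1\mathbb E\Big|c+\sqrt{\tfrac s{1-s}}\,N\Big|^{4/3}ds+o(\lambda^{2/3}).$$

## 5 Proofs

Throughout this section, $\varepsilon\triangleq\lambda^{1/3}$.

### 5.1 Estimates for the local problem

The lower bound requires test functions, and the upper bound requires simple trading rules. Write $\mathcal A_Sw\triangleq\frac12\operatorname{tr}(SS^\top\nabla^2w)$. Lipschitz constants refer to $\|\cdot\|$.

**Lemma 5.1** *For every $S$ and $\eta>0$ there is $w\in C_c^\infty(\mathbb R^d)$, with Lipschitz constant less than one, such that*
$$\mathcal A_Sw(\zeta)+\frac\kappa2|\zeta|^2\ge\gamma(S)-\eta\qquad\forall\zeta\in\mathbb R^d. \tag{5.1}$$

PROOF: Suppress $S$ in $J$ and $\gamma$, and put $J_0(\zeta)=\|\zeta\|$. Each $J_s$ is 1-Lipschitz because an initial jump is allowed. Also $J_s(\zeta)\ge\|\zeta\|$, because $\mathbb E\Lambda(s)=-\zeta$. Waiting for a time $r$ and then acting nearly optimally gives
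$$J_{s+r}(\zeta)\le\frac\kappa2r|\zeta|^2+Cr^2+\mathbb EJ_s(\zeta+SW(r)).$$
By the Lipschitz property, nearly optimal strategies need only be selected at countably many points.

Let $\ell=Nr$ and $w_0=N^{-1}\sum_{i=0}^{N-1}J_{ir}$. Average the last inequality and use $J_\ell(\zeta)\ge\ell\gamma-\|\zeta\|$ to obtain
$$\gamma-\frac{2\|\zeta\|}\ell\le\frac\kappa2|\zeta|^2+Cr+\frac{\mathbb Ew_0(\zeta+SW(r))-w_0(\zeta)}r.$$
Convolve this with a smooth, compactly supported probability density. The mollification $w_1$ of $w_0$ is 1-Lipschitz and tends to infinity at infinity. Its second and third derivatives have bounds depending only on the mollifier, so its difference quotient equals $\mathcal A_Sw_1+O(\sqrt r)$. Given $\delta>0$, choose $\ell$ large, the mollifier narrow, and then $r$ small. This yields
$$\mathcal A_Sw_1+\frac\kappa2|\zeta|^2\ge\gamma-\delta(1+|\zeta|^2). \tag{5.2}$$

Take a smooth $\chi$ with $0\le\chi'\le1$ and $|\chi''|\le1$, such that $\chi'=1$ on $(-\infty,m]$ and $\chi=0$ on $[m+2,\infty)$. Then $\chi(w_1)$ has compact support, and its Hessian is bounded independently of $m$. For large $m$ it still satisfies (5.2), since $|\zeta|$ is large wherever $w_1\ge m$. For small $\delta$, the function $w=\frac{\kappa}{\kappa+2\delta}\chi(w_1)$ satisfies (5.1). $\diamond$

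A *rule* of length $\ell$ is a process $\Lambda$ on $[0,\ell)$ that starts at zero and changes only at finitely many fixed times $s_i\in(0,\ell)$. We require $\Lambda(s_i)$ to be a bounded, odd, Borel function of $(W(s_1),\dots,W(s_i))$. With $D=SW+\Lambda$, the realized cost of the rule is
$$\mathcal C\triangleq\frac\kappa2\int_0^\ell|D|^2ds+\sum_i\|\Delta\Lambda(s_i)\|+\|D(\ell-)\|.$$

**Lemma 5.2** *Let $\eta>0$. There is a smooth function $k$, each of whose derivatives is $O(\langle a\rangle^{4/3})$, with*
$$0\le k(a)\le\gamma(S(a))+2\eta\langle a\rangle^{4/3}, \tag{5.3}$$
*for which the following holds. One can measurably assign to each $a$ a rule for $S(a)$, with at most $C$ trades and length $\ell(a)$, such that*
$$C^{-1}\langle a\rangle^{-2/3}\le\ell(a)\le C,\qquad|\Lambda|\le C\langle a\rangle^{2/3},\qquad\mathbb E\,\mathcal C\le\ell(a)k(a).$$

PROOF: For a fixed $S$, choose $\ell$ and a strategy started at zero whose cost is less than $\ell(\gamma(S)+\eta)$. Let $s_i=i\ell/m$. Replace $\Lambda$ on $[s_i,s_{i+1})$ by its average over $[s_{i-1},s_i]$, and by zero on $[0,s_1)$, keeping the terminal value. This does not increase the variation. The new process converges to $\Lambda$ in $L^2(ds\otimes\mathbb P)$ as $m\to\infty$.

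Next take conditional expectations given $W(s_1),\dots,W(s_m)$. Independence of increments preserves adaptedness. By Jensen's inequality, the expected cost increases by at most $O(m^{-1/2})$, which is the error from replacing $W$ by its value at the preceding grid point. Taking odd parts does not increase the expected cost, by convexity and symmetry. Symmetric truncation at a high level now gives a rule with $\mathbb E\,\mathcal C<\ell(\gamma(S)+\eta)$.

Both sides of this inequality are continuous in $S$. Finitely many rules therefore serve the bounded family $S(a)/\langle a\rangle$. Rescale them by (3.4) with $\theta=\langle a\rangle$. The expected cost per unit time is then at most $\gamma(S(a))+\eta\langle a\rangle^{4/3}$.

This function of $a$ is convex and $O(\langle a\rangle^{4/3})$, so its local Lipschitz constant is $O(\langle a\rangle^{1/3})$. Let $k$ be its convolution with a sufficiently narrow symmetric mollifier. Then $k$ dominates it and satisfies (5.3). $\diamond$

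### 5.2 Proof of Theorem 4.1

We may assume that $\mu$ is not a point mass. After passing to a subsequence, it suffices to consider admissible strategies with capitals $x_j$ whose terminal liquidation values dominate $\mu_j$, with
$$\Delta_j\triangleq x_j-\Pi_0(\mu_j)=O(\lambda_j^{2/3}).$$
By Scheffé's lemma, $g_{\mu_j}\to g_\mu$ in $L^1(\varphi_T)$. The associated functions $u$ thus converge locally with all derivatives, and the constants below are uniform in $j$. We suppress $j$.

*Step 1: A supporting utility.* Define
$$\psi(T,y)\triangleq\kappa\int_0^yg(v)z(T,v)\,dv,\qquad\psi(t,y)\triangleq\mathbb E\psi(T,y+b(T)-b(t)).$$
The variable $\psi(T,b(T))$ is integrable. Its negative part is at most $g(0)Z(T)$. Its positive part has mean at most $C\int g\varphi_T$, because for $v\ge0$ the tail $\mathbb P\{b(T)>v\}$ is bounded by a multiple of the density of $b(T)$ at $v$. It follows that $\psi$ is smooth on $(0,T)\times\mathbb R$, with
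$$\psi_t+\kappa\psi_y+\tfrac12\psi_{yy}=0,\qquad\psi_y=\kappa zu.$$
Set
$$\Psi(t,x,y)\triangleq\psi(t,y)+xz(t,y),\qquad V(t,x)\triangleq\inf_y\Psi(t,x,y).$$
The function $V$ is nondecreasing and concave in $x$. Since $\Psi_y=\kappa z(u-x)$, the infimum is attained at $\xi$ whenever $x=u(t,\xi)$. This includes $t=T$, where $u=g$.

Put $m=\mathbb E\psi(T,b(T))$. Domination gives $\mathbb EV(T,X(T))\ge m+\Pi_0(\mu_j)$. Let $t_0>0$, and let $\rho$ be a stopping time in $[t_0,T]$. Because $ZX$ is a supermartingale,
$$\mathbb E\big[\Psi(T,X(T),y+b(T)-b(\rho))\,\big|\,\mathcal F_\rho\big]\le\Psi(\rho,X(\rho),y).$$
Taking the infimum over rational $y$ shows that $\mathbb E[V(T,X(T))|\mathcal F_\rho]\le V(\rho,X(\rho))$. Consequently,
$$m+\Pi_0(\mu_j)\le\mathbb EV(\rho,X(\rho))\le\mathbb E\Psi(\rho,X(\rho),b(\rho))\le m+\Pi_0(\mu_j)+\Delta. \tag{5.4}$$

*Step 2: Localization.* Fix $0<t_0<t_1<T$, $R>0$ and $\theta\in(0,1)$. Define
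$$\rho_R\triangleq t_1\wedge\inf\{t\ge t_0:|b(t)|\ge R\},$$
$$\rho\triangleq\rho_R\wedge\inf\big\{t\ge t_0:X(t)\notin\big(u(t,b(t)-\theta),\,u(t,b(t)+\theta)\big)\big\}.$$
On $\{\rho<\rho_R\}$, integration of $\Psi_y$ gives $\Psi(\rho,X(\rho),b(\rho))-V(\rho,X(\rho))\ge c\theta^2$ for a constant $c>0$. By (5.4), $\mathbb P\{\rho<\rho_R\}\to0$. On $[t_0,\rho)$ we have $X(t)=u(t,\xi(t))$ with $|\xi(t)-b(t)|<\theta$.

*Step 3: The corrector.* Write $x=u(t,\xi)$ and $H=u_y(t,\xi)h$. Then
$$V_x=z,\qquad V_{xx}=-\kappa z/u_y,\qquad V_t=-\tfrac\kappa2zu_y,$$
with the right-hand sides evaluated at $(t,\xi)$. Let $\mathcal L$ be the $\mathbb P$-generator of $(t,X,H)$ in the absence of trading. We obtain
$$\mathcal LV=-\tfrac\kappa2zu_y|h-n|^2.$$

Fix $\eta>0$. Cover $\mathcal R\triangleq[t_0,t_1]\times[-R-1,R+1]$ by finitely many open sets with compact closure in $(0,T)\times\mathbb R$. By continuity, we can choose them so that on the $i$th set a single function $w_i$ from Lemma 5.1 satisfies (5.1), with $2\eta$ in place of $\eta$, for all the matrices $S(a(t,\xi))$ and all large $j$. Choose smooth $\omega_i\ge0$ supported in these sets, with $\sum\omega_i\le1$ and equality on $\mathcal R$. Define
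$$\Theta(t,x,H)\triangleq\varepsilon^4\sum_i(\omega_izu_y)(t,\xi)\;w_i\Big(\frac{h-n}\varepsilon\Big),$$
and set $\Theta=0$ when $x$ is outside the range of $u(t,\cdot)$.

On the support of $\Theta$ we have $h-n=O(\varepsilon)$. There the drift of $h$ is bounded, and its diffusion matrix is $G(h)-a\,hh^\top=S(a)+O(\varepsilon)$. Hence
$$\mathcal L\Theta=\varepsilon^2zu_y\sum_i\omega_i\,(\mathcal A_{S(a)}w_i)\Big(\frac{h-n}{\varepsilon}\Big)+O(\varepsilon^3).$$
For $(t,\xi)\in\mathcal R$ and every $H$, it follows that
$$\mathcal L(V-\Theta)\le-\varepsilon^2zu_y\big(\gamma(S(a))-2\eta\big)+C\varepsilon^3.$$

A trade moves $(x,H)$ in a direction $(-\lambda,e)$ with $\|e\|=1$. On the support of $\Theta$, the derivative of $V$ in this direction is $-\lambda z$. The derivative of $\Theta$ has absolute value at most $\lambda z\max_i\operatorname{Lip}(w_i)+C\lambda^2$. Off the support, we use the monotonicity of $V$. For small $\lambda$, therefore, no trade increases $V-\Theta$.

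Apply Itô's formula on $[t_0,\rho]$. The process $V-\Theta$ is bounded before $\rho$ and integrable at $\rho$, so localization removes the stochastic integral. Using (5.4) at $t_0$ and at $\rho$, we get
$$\varepsilon^2\,\mathbb E\int_{t_0}^\rho\big[zu_y(\gamma(S(a))-2\eta)\big](t,\xi(t))\,dt\le\Delta+C\varepsilon^3.$$
Divide by $\varepsilon^2$ and let $j\to\infty$, then $\theta\downarrow0$, then $\eta\downarrow0$. Finally let $R\uparrow\infty$, and then $t_0\downarrow0$ and $t_1\uparrow T$. Since $z(t,b(t))$ is the density process of $\mathbb Q$, the limit on the left is $K(\mu)$. $\diamond$

### 5.3 The upper tail

Write $L\triangleq\log(1/\lambda)$. Very high quantiles will be supplied by a separate account.

**Lemma 5.3** *For small $\lambda$ there is an admissible strategy with capital $\lambda$ such that*
$$\mathbb P\{\bar X(T)\ge e^{L^2y}\}\ge\mathbb P\{b(T)\ge y\}\qquad\forall y\ge L^3.$$

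PROOF: Let $\theta=32L^2$. In round $i=0,1,\dots$, the agent has cash at least $s_i=2^i\lambda$. She buys the exposure $\theta s_in$ and holds it without trading. Put $H'=H/(\theta s_i)$, and let $M'=\int H'\cdot dB$ from the start of the round.

The round succeeds when $M'$ reaches $2/\theta$. It fails if, before then, $M'$ reaches $-1/(2\theta)$ or $|H'-n|$ reaches $1/2$. She liquidates at the end of each round and at time $T$, and she stops after a failure. The costs in a round are at most $C\lambda\theta s_i\le s_i/2$. She therefore remains solvent, and after a success she has at least $2s_i$. Disregarding the deadline, the normalized rounds are independent and identically distributed with positive duration. Only finitely many occur before $T$.

We claim that there is $c>0$ such that, for small $\lambda$ and $0<\Delta\le c\theta^{-2}$,
$$\mathbb P\{\text{a round succeeds within time }\Delta\}\ge\tfrac14\exp\big(-64/(\theta^2\Delta)\big). \tag{5.5}$$
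Let $\mathbb P'$ give $B$ the drift $vn$ during this time, where $v=8/(\theta\Delta)\ge\kappa$. Until the round ends, $H'-n$ is $O(1/\theta)$ plus a $\mathbb P'$-martingale, and $M'(t)$ is at least $vt/2$ plus a $\mathbb P'$-martingale. Both martingales have variance $O(\Delta)$.

For small $c$, Doob's inequality shows that both stay within $1/(4\theta)$ of zero with $\mathbb P'$-probability at least $1/2$. On this event the round cannot fail, and it succeeds by time $\Delta$ because $v\Delta/2=4/\theta$. Now (5.5) follows from the Cauchy–Schwarz inequality and
$$\mathbb E\big[(d\mathbb P'/d\mathbb P)^2\big]=e^{(v-\kappa)^2\Delta}\le e^{v^2\Delta}.$$

For $y\ge L^3$, it suffices to win $m=\lceil(L^2y+L)/\log2\rceil$ rounds, each within time $T/m$. We have $L^5\le m\le2L^2y$, so (5.5) applies. The probability of doing so is at least
$$4^{-m}\exp\Big(-\frac{64m^2}{\theta^2T}\Big)\ge\exp\Big(-\frac{3y^2}L-\frac{y^2}{4T}\Big).$$
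For small $\lambda$, this exceeds $\mathbb P\{b(T)\ge y\}$. $\diamond$

### 5.4 Proof of Theorem 4.2

Fix $\eta>0$, and take $k$ and the rules from Lemma 5.2. We suppress $j$, write $g=g_{\mu_j}$, and assume that $\lambda$ is small. Constants may depend on $\eta$ but not on $j$. The notation $O^*(s)$ means a quantity bounded in absolute value by $L^Cs$. Set
$$R\triangleq L^3,\qquad\tau_0\triangleq L^{-100},\qquad\tau_*\triangleq\lambda^{3/2},\qquad T_1\triangleq T-\tau_0.$$

We use the exponential inequality [17]: for a continuous local martingale $N$ starting at zero and $v>0$,
$$\mathbb P\big\{\exists t:\ |N(t)|\ge L^4\sqrt v,\ \langle N\rangle(t)\le v\big\}\le2e^{-L^8/2}. \tag{5.6}$$
We also use Azuma's inequality. It gives the same bound for the event that a martingale with $m$ increments, each bounded by $c$, ever moves by $L^4c\sqrt m$. These inequalities will be applied at most $\lambda^{-C}$ times, conditionally at stopping times where necessary. The *good event*, on which none of the exceptional events occurs, thus has probability at least $1-e^{-L^7}$.

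*Step 1: A corrected price function.* Let
$$g_R(y)\triangleq g\big((y\vee-R)\wedge R\big)-g(-R),\qquad\hat g(y)\triangleq g_R(y)+\lambda(y+L^5).$$
By (4.2), $0\le g_R\le e^{L^5}$. Define $u$ and $a$ by (3.2) with $\hat g$ in place of $g$. Then $u_y\ge\lambda$ and $u\ge\lambda(y+L^5)$. For $\tau=T-s\ge\tau_*$ and each fixed $i\ge1$,
$$|\partial_y^{i+1}u(s,y)|\le C_i\,(L^3/\sqrt\tau)^i\,u_y(s,y). \tag{5.7}$$
To see this, split $\int\varphi_\tau^{(i)}(y-v)\,dg_R(v)$ at $|y-v|=L^3\sqrt\tau$. On the inner part, $|\varphi_\tau^{(i)}|\le C_i(L^3/\sqrt\tau)^i\varphi_\tau$. The outer part is at most $C_i\tau^{-(i+1)/2}e^{L^5-L^6/4}\le\lambda\le u_y$.

Put $f=u_yk(a)$ for $s<T_1$, and $f=0$ afterwards. Define
$$u^1(s,y)\triangleq\int_s^T\!\!\int f(r,v)\varphi_{r-s}(y-v)\,dv\,dr,\qquad\tilde u\triangleq u+\varepsilon^2u^1.$$
Then $\tilde u\ge u$, with equality for $s\ge T_1$, and $\tilde u_s+\frac12\tilde u_{yy}+\varepsilon^2f=0$ for $s\ne T_1$.

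For $s<T_1$, (5.7) shows that $a$, $k(a)$ and their derivatives of any fixed order are $O^*(1)$. Thus $\partial_y^if=O^*(u_y)$. Because $u_y$ solves the backward heat equation, also $\partial_y^iu^1=O^*(u_y)$. Hence, for $s<T_1$,
$$\tilde u_y=u_y(1+O^*(\varepsilon^2)),\qquad\tilde a\triangleq\frac{\tilde u_{yy}}{\tilde u_y}=a+O^*(\varepsilon^2),\qquad\tilde k\triangleq\frac f{\tilde u_y}=k(a)+O^*(\varepsilon^2). \tag{5.8}$$
For $s\ge T_1$ we have $\tilde a=a$ and $\tilde k=0$. In both cases $\tilde u(s,\cdot)$ is an increasing bijection of $\mathbb R$.

*Step 2: Coordinates.* Define $(A,\xi,h)$ by
$$X=\tilde u(A,\xi),\qquad H=\tilde u_y(A,\xi)h,\qquad dA=|h|^2dt,\quad A(0)=0.$$
Given $(X,H)$, this is a locally Lipschitz ordinary differential equation for $A$. We use it while $|h|\le2$ and $\tau\triangleq T-A\ge\tau_*$. Between trades, Itô's formula gives
$$d\xi=h\cdot dB+\varepsilon^2\tilde k\,dA,\qquad dh=\big(G(h)-\tilde a\,hh^\top\big)dW+O(L^6/\tau)\,dt. \tag{5.9}$$

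The agent can move $h$ to any $h'$ with $|h'|\le2$ by a trade that lowers $\xi$ by an amount $v$ satisfying
$$0\le v\le(1+\lambda^{1/5})\lambda\|h'-h\|. \tag{5.10}$$
Indeed, $v$ must solve
$$\tilde u(A,\xi)-\tilde u(A,\xi-v)=\lambda\big\|\tilde u_y(A,\xi-v)h'-\tilde u_y(A,\xi)h\big\|.$$
Divide by $\tilde u_y(A,\xi)$ and note that $\lambda|\tilde a|\le CL^3\lambda^{1/4}$. For $0\le v\le C\lambda$, the left side becomes $v+O(L^3\lambda^{1/4}v)$ and the right side becomes $\lambda\|h'-h\|+O(L^3\lambda^{1/4}v)$. The intermediate value theorem gives a root satisfying (5.10), and we take the smallest nonnegative root.

Start with capital $\tilde u(0,\eta\varepsilon^2)$, and let $M=\int h\cdot dW$, so that $\langle M\rangle=A$. As in (4.1),
$$\xi(t)=\eta\varepsilon^2+M(t)+\frac\kappa2\big(A(t)+t\big)-\mathcal N(t), \tag{5.11}$$
where the net loss is
$$\mathcal N(t)\triangleq\frac\kappa2\int_0^t|h-n|^2ds+\sum_{\text{trades up to }t}v-\varepsilon^2\int_0^t\tilde k\,dA.$$

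*Step 3: The strategy.* At time zero, move $h$ to $n$. The *first phase* lasts until $A=T_1$ and is divided into blocks. Block $i$ starts at a time $t_i$ with $h=n$. Set
$$a_i=a(A(t_i),\xi(t_i)),\qquad\ell_i=\ell(a_i),\qquad t_{i+1}=t_i+\varepsilon^2\ell_i.$$
Run the rule assigned to $a_i$ on the Brownian motion $W_i(s)=(W(t_i+\varepsilon^2s)-W(t_i))/\varepsilon$. Whenever the rule jumps, move $h$ by $\varepsilon$ times that jump. At $t_{i+1}$, reset $h$ to $n$. The last block is cut short when $A=T_1$.

The *second phase* lasts until $A=T-\tau_*$ and is divided into steps. At the start of each step, compute
$$\tau=T-A,\qquad\delta=\varepsilon\tau^{-1/5},\qquad\Delta=\delta^2\tau L^{-16},\qquad e=A-t-\lambda.$$
Note that $\varepsilon\le\delta\le\lambda^{1/30}$. Move $h$ to $(1+2\delta)n$ if $e\le0$, and to $(1-2\delta)n$ otherwise. Then wait for a time $\Delta$. When the phase ends, liquidate.

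The agent liquidates early, and stops, if $t=T$, if $\xi\le-L^5/2$, if $|h|$ reaches $2$, or if a prescribed trade would give $|h|\ge2$. Trades prescribed at the same instant are netted, and any saving is set aside.

There are at most $\lambda^{-C}$ trades. Liquidation is the trade to $h'=0$, so by (5.10) the liquidation value is always $\tilde u(A,\xi-O(\lambda))\ge0$. The strategy is therefore admissible. The estimates in Steps 4 and 5 hold on the good event up to liquidation.

*Step 4: The first phase.* Let $D_i$ and $\mathcal C_i$ be the state and realized cost of the rule in block $i$. By (5.6), the event $E_i=\{\sup_{s\le\ell_i}|W_i(s)|\le CL^4\}$ occurs. On $E_i$, both $D_i$ and $\mathcal C_i$ are $O^*(1)$.

From (5.6), (5.9) and (5.10), throughout the block,
$$h-n=O^*(\varepsilon),\qquad\xi-\xi(t_i)=O^*(\varepsilon),\qquad A-A(t_i)=O(\varepsilon^2).$$
By (5.8), the diffusion matrix of $h$ is then $S(a_i)+O^*(\varepsilon)$. A second application of (5.6) gives
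$$h(t_i+\varepsilon^2s)-n=\varepsilon D_i(s)+O^*(\varepsilon^2).$$
Over a complete block, including its final trade, we therefore have
$$\frac\kappa2\int|h-n|^2dt+\lambda\sum\|\Delta h\|=\varepsilon^4\mathcal C_i+O^*(\varepsilon^5),$$
$$\varepsilon^2\int\tilde k\,dA=\varepsilon^4\ell_ik(a_i)+O^*(\varepsilon^5),$$
$$\int d(A-t)=2\varepsilon^3\int_0^{\ell_i}n\cdot D_i\,ds+O^*(\varepsilon^4).$$
An incomplete block contributes $O^*(\varepsilon^4)$ to the first two quantities and $O^*(\varepsilon^3)$ to the third.

Given $\mathcal F_{t_i}$, the mean of $\mathcal C_i1_{E_i}$ is at most $\ell_ik(a_i)$. The mean of $1_{E_i}\int n\cdot D_i\,ds$ is zero, because the rule is odd and $E_i$ is symmetric. There are $O^*(\varepsilon^{-2})$ blocks. By Azuma's inequality, the partial sums of these variables differ from the sums of their conditional means by $O^*(\varepsilon^{-1})$.

Combining these estimates with (5.10), and including the initial trade, we obtain throughout the first phase
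$$\mathcal N\le O^*(\varepsilon^3)+O^*(\lambda^{1/5}\varepsilon^2)=o(\varepsilon^2),\qquad A-t=O^*(\varepsilon^2). \tag{5.12}$$

*Step 5: The second phase.* During a step, $T-A$ decreases by at most $4\Delta\le\tau/2$. By (5.6), (5.7) and (5.9), $h$ moves by at most
$$CL^7\sqrt{\Delta/\tau}+CL^6\Delta/\tau\le C\delta/L\le\delta.$$
The clock error $e(t)=A(t)-t-\lambda$ has derivative $|h|^2-1$. This lies in $[\delta,7\delta]$ if the step began with $e\le0$, and in $[-7\delta,-\delta]$ otherwise. Also $7\delta\Delta\le\lambda$. If the phase starts at $t'$, induction over the steps gives
$$|e(t)|\le\max\{|e(t')|-\varepsilon(t-t'),\ \lambda\}.$$
By (5.12), $e(t')=O^*(\varepsilon^2)$. After a time $O^*(\varepsilon)=o(\tau_0)$, and for the rest of the phase, we thus have
$$A-2\lambda\le t\le A. \tag{5.13}$$
In particular, the deadline $t=T$ is not reached.

A complete step and the trade following it add to $\mathcal N$ at most
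$$C(\delta^2\Delta+\lambda\delta)\le C\varepsilon^2L^{16}\tau^{-4/5}\Delta,$$
while $A$ increases by at least $\Delta/2$. The first trade of the phase, the last incomplete step, and the liquidation add $O(\lambda)$. The whole phase therefore adds at most
$$C\varepsilon^2L^{16}\int_0^{\tau_0}\tau^{-4/5}d\tau+O(\lambda)=O(\varepsilon^2L^{-4}). \tag{5.14}$$

*Step 6: The terminal law.* On the good event, $|M|\le CL^4$ by (5.6). Then (5.11), (5.12) and (5.14) give $\xi\ge-CL^4$. The process $h$ and all its prescribed values stay within $1/2$ of $n$. No condition for early liquidation is met, so both phases are completed.

Continue $M$ after liquidation with the increments of $n\cdot W$. The Dambis–Dubins–Schwarz theorem gives a Brownian motion $\widehat W$ with $M=\widehat W(\langle M\rangle)$. The variable $\hat b\triangleq\widehat W(T)+\kappa T$ has the law of $b(T)$. By (5.6), on the good event,
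$$|\widehat W(T)-\widehat W(T-\tau_*)|\le L^4\sqrt{\tau_*}=o(\varepsilon^2).$$
By (5.11)–(5.14), the state after liquidation satisfies
$$\xi\ge\hat b+\eta\varepsilon^2-o(\varepsilon^2)\ge\hat b+\lambda+L^4\sqrt{\tau_*}.$$
Since $g_R\le e^{L^5}$, the terminal wealth on the good event satisfies
$$u(T-\tau_*,\xi)\ge(1-e^{-L^8/2})\,g_R(\hat b+\lambda)+\lambda(\xi+L^5)\ge g_R(\hat b+\lambda).$$

Add a cash reserve $g(-R)$ and the account of Lemma 5.3. We check (3.1) for the total liquidation value $\zeta$. For $y\le-R$ the reserve suffices. For $y\ge R$ we use Lemma 5.3 and (4.2). For $|y|\le R$,
$$\mathbb P\{\zeta\ge g(y)\}\ge\mathbb P\{\hat b\ge y-\lambda\}-e^{-L^7}\ge\mathbb P\{b(T)\ge y\},$$
because $\mathbb P\{y-\lambda\le\hat b<y\}\ge\lambda e^{-CL^6}$. Thus $\zeta$ dominates $\mu_j$.

*Step 7: The capital.* We have used the capital $g(-R)+\tilde u(0,\eta\varepsilon^2)+\lambda$. First,
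$$g(-R)+u(0,0)\le\Pi_0(\mu_j)+g(0)\,\mathbb Q\{b(T)\le-R\}+\lambda L^5=\Pi_0(\mu_j)+o(\varepsilon^2).$$
The functions $\hat g+g(-R)$ satisfy (3.6) uniformly and converge almost everywhere to $g_\mu$. In particular, $u_y(0,y)\le C_1$ for $|y|\le1$, where $C_1$ is independent of $j$ and $\eta$. By (5.8),
$$\tilde u(0,\eta\varepsilon^2)\le\tilde u(0,0)+2C_1\eta\varepsilon^2.$$
Finally, Proposition 3.3 and (5.3) give
$$u^1(0,0)\le K_k(\hat g)\longrightarrow K_k(g_\mu)\le K(\mu)+C_2\eta<\infty,$$
with $C_2$ independent of $\eta$. The upper limit in Theorem 4.2 is therefore at most $K(\mu)+(2C_1+C_2)\eta$. Let $\eta\downarrow0$. $\diamond$

### 5.5 Proof of Theorem 4.6

Apply Assumption 4.5(ii) with $x'=x-\delta$ and let $\delta\downarrow0$. By (i), the resulting laws converge to $\mu^*$. Hence $\mu^*$ has a finite $p$th moment, and $K^*<\infty$ by Proposition 3.3.

Next apply (ii) with $x'=x-(K^*+\eta)\lambda^{2/3}$ and $\delta=\lambda$. The resulting laws $\nu_\lambda$ again converge to $\mu^*$. Theorem 4.2 gives
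$$\Pi_\lambda(\nu_\lambda)\le x'+\lambda+(K^*+o(1))\lambda^{2/3}<x$$
for small $\lambda$. Therefore $v_\lambda(x)\ge\mathcal U(\nu_\lambda)\ge v_0(x')$, which is the first inequality in (4.3).

Suppose the second inequality fails along $\lambda_j\downarrow0$. Then there are laws $\mu_j$, attained from capital $x$, with $\mathcal U(\mu_j)>v_0(x-(K^*-\eta)\lambda_j^{2/3})$. By the definition of $v_0$,
$$x-(K^*-\eta)\lambda_j^{2/3}<\Pi_0(\mu_j)\le\Pi_{\lambda_j}(\mu_j)\le x.$$
By (i), $\mu_j\to\mu^*$, and the display shows that $\Pi_0(\mu_j)\to x=\Pi_0(\mu^*)$. This contradicts Theorem 4.1. $\diamond$

### 5.6 Proofs of Corollaries 4.7 and 4.8

It remains to verify Assumption 4.5 and the differentiability of $v_0$. We use standard frictionless arguments; compare [8].

*Corollary 4.7.* Write $Z=Z(T)$. Hölder's inequality shows that $\int U^+d\mu<\infty$ whenever $\Pi_0(\mu)<\infty$. For $c>0$, let $I(c)$ be the largest maximizer of $U(s)-cs$ over $s\ge0$. The function $I$ is nonincreasing, and the maximizer is unique for all but countably many $c$. Comparison with fixed values of $s$ gives
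$$I(c)\le C(1+c^{-1/(1-q)}),\qquad I(\infty)=0,\qquad I(0+)>x.$$
The last inequality uses $U(x)<\sup U$.

Since $Z$ is lognormal, $c\mapsto\mathbb E[ZI(cZ)]$ is continuous and strictly decreasing from $I(0+)$ to $0$. Each $x'$ near $x$ is thus its value at a point $c(x')$ depending continuously on $x'$. Pointwise maximization shows that $I(c(x')Z)$ is optimal for capital $x'$, and that $c(x')$ is a supergradient of $v_0$ there. Hence $v_0$ is continuously differentiable near $x$. The bound on $I$ gives (ii).

Let $\mu_j$ be a maximizing sequence at $x$. Put $\zeta_j=g_{\mu_j}(b(T))$ and $c=c(x)$. The nonnegative variables
$$U(I(cZ))-cZI(cZ)-U(\zeta_j)+cZ\zeta_j$$
have expectations tending to zero. Every subsequence therefore has a further subsequence along which they tend to zero almost surely. The function $s\mapsto U(s)-cZs$ is upper semicontinuous, tends to $-\infty$ at infinity, and almost surely has a unique maximizer. Thus $\zeta_j\to I(cZ)$ in probability, which proves (i). $\diamond$

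*Corollary 4.8.* Define a probability measure $\pi$ by $\pi[y,\infty)=\varpi(\mathbb P\{b(T)\ge y\})$. It has full support and no atoms, and $\mathcal U(\mu)=\int g_\mu^q\,d\pi$.

If $\Pi_0(\mu)\le x$, then $g_\mu(y)\le x/\mathbb Q\{b(T)\ge y\}$. The $q$th power of this bound is $\pi$-integrable because $q<\beta$. Helly's theorem, dominated convergence and Fatou's lemma show that every maximizing sequence has a subsequence converging to a maximizer. Strict concavity in $g$ makes the maximizer $\mu^*$ unique. By homogeneity, $\Pi_0(\mu^*)=x$ and $v_0(x)=x^qv_0(1)$. This proves (i) and differentiability.

Write $g=g_{\mu^*}$. For $c>g(0)$ and $s>0$, replace $g$ by the nondecreasing function $g-\min\{(g-c)^+,s\}$. This lowers the value by at most $qc^{q-1}s\,\pi\{g>c\}$. It lowers the price by $s\,\mathbb Q\{g(b(T))>c\}+o(s)$. Letting $s\downarrow0$ gives
$$v_0'(x)\,\mathbb Q\{g(b(T))>c\}\le qc^{q-1}\pi\{g>c\}.$$
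If $c<g(y)$, the set $\{g>c\}$ is a half-line with endpoint in $[0,y]$. Normal tail estimates then yield
$$c^{1-q}\le C\exp\big((1-\beta)y^2/(2T)+Cy\big).$$
Since $1-\beta<1-q$, the function $g$ satisfies (3.6). In particular, $\mu^*$ has a finite $p$th moment for some $p>1$.

Given $\delta$, let $L=\log(1/\delta)$ and define $\nu$ by
$$g_\nu(y)=\frac{x'+\delta}{x}\,g(y\wedge L).$$
The cap at $L$ lowers the value by at most $e^{-c'L^2}=o(\delta)$ for some $c'>0$. Hence $\mathcal U(\nu)\ge v_0(x')$ for small $\delta$, uniformly for $x'$ near $x$. Also $\Pi_0(\nu)\le x'+\delta$, the $p$th moments are bounded, and (3.6) gives $g_\nu(y)\le e^{L^2y}$ for $y\ge1$. This proves (ii). $\diamond$

## References

[1] BICHUCH, M. and SHREVE, S., Utility maximization trading two futures with transaction costs, *SIAM J. Financial Math.* **4**, 26–85 (2013).

[2] BICK, A., Quadratic-variation-based dynamic strategies, *Management Sci.* **41**, 722–732 (1995).

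[3] BOUCHARD, B., MOREAU, L. and SONER, H.M., Hedging under an expected loss constraint with small transaction costs, *SIAM J. Financial Math.* **7**, 508–551 (2016).

[4] BROWNE, S., Reaching goals by a deadline: digital options and continuous-time active portfolio management, *Adv. Appl. Probab.* **31**, 551–577 (1999).

[5] CAI, J., ROSENBAUM, M. and TANKOV, P., Asymptotic lower bounds for optimal tracking: a linear programming approach, *Ann. Appl. Probab.* **27**, 2455–2514 (2017).

[6] CAMPI, L., JOUINI, E. and PORTE, V., Efficient portfolios in financial markets with proportional transaction costs, *Math. Financ. Econ.* **7**, 281–304 (2013).

[7] DYBVIG, P., Distributional analysis of portfolio choice, *J. Business* **61**, 369–393 (1988).

[8] HE, X.D. and ZHOU, X.Y., Portfolio choice via quantiles, *Math. Finance* **21**, 203–231 (2011).

[9] JANEČEK, K. and SHREVE, S., Asymptotic analysis for optimal investment and consumption with transaction costs, *Finance Stochast.* **8**, 181–206 (2004).

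[10] JANEČEK, K. and SHREVE, S., Futures trading with transaction costs, *Illinois J. Math.* **54**, 1239–1284 (2010).

[11] JOUINI, E. and KALLAL, H., Efficient trading strategies in the presence of market frictions, *Rev. Financial Stud.* **14**, 343–369 (2001).

[12] KALLSEN, J. and LI, S., Portfolio optimization under small transaction costs: a convex duality approach, arXiv:1309.3479.

[13] KALLSEN, J. and MUHLE-KARBE, J., The general structure of optimal investment and consumption with small transaction costs, *Math. Finance* **27**, 659–703 (2017).

[14] KARATZAS, I., A class of singular stochastic control problems, *Adv. Appl. Probab.* **15**, 225–254 (1983).

[15] POSSAMAÏ, D., SONER, H.M. and TOUZI, N., Homogenization and asymptotics for small transaction costs: the multidimensional case, *Comm. Partial Differential Equations* **40**, 2005–2046 (2015).

[16] QIAN, S. and YANG, C., Non-concave utility maximization with transaction costs, arXiv:2307.02178.

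[17] REVUZ, D. and YOR, M., *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[18] ROGERS, L.C.G., Why is the effect of proportional transaction costs $O(\delta^{2/3})$?, in *Mathematics of Finance*, Contemp. Math. **351**, 303–308 (2004).

[19] SHREVE, S. and SONER, H.M., Optimal investment and consumption with transaction costs, *Ann. Appl. Probab.* **4**, 609–692 (1994).

[20] SONER, H.M., SHREVE, S. and CVITANIĆ, J., There is no nontrivial hedging portfolio for option pricing with transaction costs, *Ann. Appl. Probab.* **5**, 327–355 (1995).

[21] SONER, H.M. and TOUZI, N., Homogenization and asymptotics for small transaction costs, *SIAM J. Control Optim.* **51**, 2893–2921 (2013).

[22] WHALLEY, A.E. and WILMOTT, P., An asymptotic analysis of an optimal hedging model for option pricing with transaction costs, *Math. Finance* **7**, 307–324 (1997).
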